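# On the Limit Laws of a Transformation Estimator in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Park (1996) derived the bias and the normal limit of a two-stage transformation estimator, assuming a monotone regression function and $nh^7\to\infty$. For smooth kernels, bandwidths of equal order and errors with finite variance, we prove their expansion under $nh^3\to\infty$ and extend it to regular interior levels of non-monotone functions. We also find the limit law when $nh^3$ tends to a positive constant. For compactly supported kernels and a level attained only once, this law is not normal. Suppose in addition that the errors are normal, the pilot kernel is positive at zero and $h\ge n^{-1/2+\delta}$ for some $\delta>0$. Then $nh^3\to0$ leads to the slower rate $n^{-3/4}h^{-5/4}$ and to a Poisson sum as limit, and $nh^3\to\infty$ is necessary and sufficient for the expansion.

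**Key Words:** Local linear regression; Generated covariates; Reduced bias; Poisson limit.

## 1. INTRODUCTION

The bias of a kernel regression estimator can be lowered from order $h^2$ to order $h^4$ in several ways. Among them are twicing (Stuetzle and Mittal, 1979), local cubic fitting (Ruppert and Wand, 1994), data sharpening (Choi, Hall and Rousson, 2000) and boosting (Park, Lee and Ha, 2009). Park *et al.* (1997) achieved it by regressing the responses on the fitted values of a pilot estimator. Kim and Park (1996) gave the asymptotic theory for the version whose second-stage weights are computed on the transformed scale. They required a monotone regression function and $nh^7\to\infty$, which excludes even the ordinary bandwidth $h\asymp n^{-1/5}$.

The closest later work concerns regression on generated covariates. Mammen, Rothe and Schienle (2012) expand a general two-stage local linear estimator, under a random design and subexponential errors. They show that the first-stage bias enters through its average over a level set, although their remainder is too large to resolve a term of order $h^4$. Wu *et al.* (2026) study debiased versions. Both papers assume that the first-stage error is of smaller order than the second-stage bandwidth. In the present problem this forces $nh^3\to\infty$.

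In this paper we find the limit law on both sides of that barrier and at the barrier itself. Theorem 1 covers the cases in which $nh^3$ tends to infinity or to a positive constant. It needs only a finite error variance, and it replaces monotonicity by regularity of one level set. Theorem 2 concerns compactly supported kernels and a level attained once. It shows that the limit at the barrier is not normal. For normal errors, a pilot kernel positive at zero and $n^{-1/2+\delta}\le h\ll n^{-1/3}$, it shows that the error is dominated by the local extrema of the pilot fit, whose heights form a Poisson process in the limit. We make no claim for smaller bandwidths, critical levels or boundary points.

The proofs do not expand the kernel weights in powers of the pilot error. Theorem 1 comes from summation by parts and Donsker's theorem. The Poisson limit uses the Kac–Rice formula and the blocking method of extreme value theory (Leadbetter, Lindgren and Rootzén, 1983). Related moment bounds for critical points in shrinking height windows are in Muirhead (2019). Section 2 defines the estimator and states the results, and Section 3 contains the proofs.

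## 2. THE ESTIMATOR

We observe $Y_i=m(x_i)+\epsilon_i$, $i=1,\dots,n$. The errors are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. Let $\hat m_b$ be the local linear estimator with kernel $K$ and bandwidth $b$. Put $\hat t=\hat m_b(x)$ and $\hat t_i=\hat m_b^{(-i)}(x_i)$, where the superscript means that $(x_i,Y_i)$ is deleted. The estimator $\hat m_{b,h}(x)$ is the value of $\theta_0$ at the minimum of

$$\sum_{i=1}^n\{Y_i-\theta_0-\theta_1(\hat t_i-\hat t)\}^2L\{(\hat t_i-\hat t)/h\}.\tag{2.1}$$

We assume throughout:

(i) $\int_0^{x_i}f=(2i-1)/2n$, where $f$ is a positive density in $C^2[0,1]$;

(ii) $m\in C^4[0,1]$;

(iii) the solutions of $m(y)=m(x)$ in $[0,1]$ are $z_0=x,z_1,\dots,z_q$, they lie in $(0,1)$, and $m'(z_j)\ne0$ for each $j$;

(iv) $K$ and $L$ are infinitely differentiable symmetric densities which, together with their derivatives, decrease faster than any power;

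(v) $h\to0$, $nh\to\infty$ and $b/h\to r\in(0,\infty)$.

By Sard's theorem, (iii) holds at almost every $x$ with $m'(x)\neq0$. The positivity of $f$ and the decay of the kernel derivatives are not listed by Kim and Park (1996), but their proof divides by $f$ and integrates those derivatives.

Write $\mu_\ell(K)=\int v^\ell K(v)dv$ and $K_s=s^{-1}K(\cdot/s)$, and let $\tilde K=K_{r|m'(x)|}$. For monotone $m$ and $nh^7\to\infty$, Kim and Park proved that

$$\begin{aligned}\hat m_{b,h}(x)-m(x)={}&(nh)^{-1/2}\sigma\{\mu_0((L+\tilde K-\tilde K*L)^2)|m'(x)|/f(x)\}^{1/2}Z_n\\&+C(x)h^4+o_p(h^4+(nh)^{-1/2}),\end{aligned}\tag{2.2}$$

where $Z_n\to_dN(0,1)$ and

$$C(x)=\frac{r^2}{4}\mu_2(K)\mu_2(L)\frac{m''(x)m'''(x)-m^{iv}(x)m'(x)}{m'(x)^3}.$$

To state the results, put

$$N=nb,\qquad\rho=h\sqrt N,\qquad f_j=f(z_j),\qquad a_j=rm'(z_j),\qquad\pi_j=\frac{f_j/|a_j|}{\sum_kf_k/|a_k|}.$$

Thus $\rho^2\sim rnh^3$. Let $A_\ell(v)=v^\ell L(v)$. Let $W_0,\dots,W_q$ be independent two-sided Brownian motions, $W_j$ having variance $\sigma^2/f_j$ per unit length. For a smooth, rapidly decreasing and possibly random $\phi$, the integral $\int\phi\,dW_j$ means $-\int\phi'W_j\,du$. For $0\le\tau<\infty$ define

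$$G_j(u)=\int K(v-u)\,dW_j(v),\qquad U_j(u)=a_ju+\tau\{G_j(u)-G_0(0)\},$$

$$S_\ell=\sum_jf_j\int A_\ell(U_j)\,du,$$

$$T_\ell=\sum_j\Big\{f_j\int A_\ell(U_j)(dW_j-G_j\,du)-\tau\sigma^2K(0)\int A_\ell'(U_j)\,du\Big\},$$

$$\Lambda(\tau)=G_0(0)+\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2}.$$

Since $U_0$ is continuous and takes every real value, the denominator is positive by the Cauchy–Schwarz inequality.

**Theorem 1.** *Assume (i)–(v) and $1/\rho\to\tau\in[0,\infty)$. Then*

$$\hat m_{b,h}(x)-m(x)=B_n+N^{-1/2}\Lambda_n+o_p(h^4+N^{-1/2}),\qquad\Lambda_n\to_d\Lambda(\tau).\tag{2.3}$$

*Here $B_n$ is nonrandom. If $q=0$, then $B_n=C(x)h^4$. In general $B_n=B(x)b^2+O(h^4)$, where*

$$B(x)=\tfrac12\mu_2(K)\Big\{m''(x)-\sum_{j=0}^q\pi_jm''(z_j)\Big\}.$$

*The variable $\Lambda(0)$ is normal with mean zero and variance*

$$V=\sigma^2\sum_{j=0}^qf_j^{-1}\mu_0\Big(\big\{1_{\{j=0\}}K+\pi_j(L^{[j]}-K*L^{[j]})\big\}^2\Big),\qquad L^{[j]}(u)=|a_j|L(a_ju).$$

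*In particular, (2.2) holds whenever $q=0$ and $nh^3\to\infty$.*

When $q=0$ we drop the index $j$ and write $f(x)$ for $f_0$. Let $p(\kappa)$ be the joint density of $(G'(0),G''(0))$ at $(0,\kappa)$. These two variables are independent centred normals, with variances $\sigma^2\mu_0(K'^2)/f(x)$ and $\sigma^2\mu_0(K''^2)/f(x)$. Let $\{(y_k,\kappa_k)\}$ be a Poisson process in the plane with intensity

$$\nu(dy,d\kappa)=|a|^{-1}|\kappa|\,p(\kappa)\,dy\,d\kappa.$$

**Theorem 2.** *Assume (i)–(v) with $q=0$, and let $K$ and $L$ vanish outside $[-1,1]$.*

*(a) If $0<\tau<\infty$, then $\lambda^{-2}\log P\{\Lambda(\tau)>\lambda\}\to0$ as $\lambda\to\infty$. Hence $\Lambda(\tau)$ is not normal.*

*(b) Suppose that the errors are normal, $K(0)>0$, $nh^3\to0$, and $h\ge n^{-1/2+\delta}$ for some $\delta>0$. Then*

$$(N\rho)^{1/2}\{\hat m_{b,h}(x)-m(x)\}\to_d-\frac{|a|\sigma^2K(0)}{f(x)}\sum_k\int L'(y_k+\tfrac12\kappa_kv^2)\,dv.\tag{2.4}$$

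*The series converges absolutely almost surely, and its law has no atoms. Hence $(nh)^{1/2}|\hat m_{b,h}(x)-m(x)|\to\infty$ in probability.*

**Corollary.** *Assume (i)–(v) with $q=0$, normal errors, kernels vanishing outside $[-1,1]$, $K(0)>0$, and $h\ge n^{-1/2+\delta}$ for some $\delta>0$. Then (2.2) holds if and only if $nh^3\to\infty$.*

Kim and Park observed, for the motorcycle impact data, that the second stage mixes distant parts of the design at which the curve has similar heights. Theorem 1 measures this effect at regular levels. Among the bandwidths it covers, the rate $n^{-4/9}$ is attainable exactly when $B(x)=0$. Otherwise the best rate is $n^{-2/5}$.

For example, let $m(y)=\sin2\pi y$ and $0<|m(x)|<1$. Then $m''$ is constant on the level set, so $B(x)=0$ although $m$ is not monotone. Now let $f=1$, $m(y)=(y-\frac12)^3-\frac19(y-\frac12)$ and $x=5/6$. The level set is $\{1/6,1/2,5/6\}$, with weights $1/4,1/2,1/4$. This gives $B(x)=\frac12\mu_2(K)m''(x)$, so none of the leading pilot bias is removed.

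## 3. LEMMAS AND PROOFS

We write $C_0$ and $c_0$ for positive constants that may change from line to line, and put $\langle u\rangle=1+|u|$. By (i), for any $\phi$ of bounded variation,

$$\Big|n^{-1}\sum_i\phi(x_i)-\int_0^1\phi f\Big|\le n^{-1}\,\mathrm{TV}(\phi).\tag{3.1}$$

Fix disjoint closed intervals $I_j\subset(0,1)$, centred at $z_j$, on which $m'\ne0$. Let $I$ be their union. Outside $I$ we have $|m-m(x)|\ge c_0$.

The pilot estimator is $\hat m_b(y)=\sum_iw_i(y)Y_i$. With $v_i=(x_i-y)/b$ and $s_\ell=N^{-1}\sum_iv_i^\ell K(v_i)$, its weights are

$$w_i(y)=N^{-1}(\alpha_0+\alpha_1v_i)K(v_i),\qquad(\alpha_0,\alpha_1)=(s_2,-s_1)/(s_0s_2-s_1^2).$$

Put $\bar m=E\hat m_b$, $\beta=\bar m-m$, $\xi=\hat m_b-\bar m$, $e_i=Y_i-\hat m_b(x_i)$ and $\hat U_i=(\hat t_i-\hat t)/h$. Also put

$$\gamma=\frac1{Nh}=\frac1{\rho\sqrt N},\qquad\gamma_i=\frac{w_i(x_i)}{h\{1-w_i(x_i)\}}.$$

Near $z_j$ we use the coordinates $u_i=(x_i-z_j)/b$ and the functions

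$$G_{nj}(u)=\sqrt N\,\xi(z_j+bu),\qquad D_{nj}(u)=\{\bar m(z_j+bu)-\bar m(x)\}/h,$$

$$U_{nj}(u)=D_{nj}(u)+\rho^{-1}\{G_{nj}(u)-G_{n0}(0)\}.$$

The deletion formula of least squares gives

$$\hat U_i=U_{nj}(u_i)-\gamma_ie_i,\qquad Y_i-\hat t_i=(1+h\gamma_i)e_i.\tag{3.2}$$

For arrays $U=(U_i)$ and $R=(R_i)$, let $\mathcal L(U,R)$ be the intercept of the regression of $R_i$ on $U_i$ with weights $L(U_i)$. It equals $(S_2T_0-S_1T_1)/(S_0S_2-S_1^2)$, with $S_\ell$ and $T_\ell$ replaced by $N^{-1}\sum A_\ell(U_i)$ and $N^{-1}\sum A_\ell(U_i)R_i$. We write $\mathcal L_I$ when the sums are restricted to $x_i\in I$. Since $\hat t_i=\hat t+h\hat U_i$ is linear in $\hat U_i$,

$$\hat m_{b,h}(x)=\hat t+\mathcal L\big(\hat U,(Y_i-\hat t_i)\big).\tag{3.3}$$

**Lemma 1.** *(Approximation of the pilot weights and bias.)* Let $\partial=b\,d/dy$ and $c=\frac12\mu_2(K)m''$.

(a) The functions $\alpha_0$, $\alpha_1$ and $b^{-2}\beta$ are bounded on $[0,1]$. Uniformly on $I$, for each fixed $k$,

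$$\partial^k\alpha_0=1_{\{k=0\}}/f+O(b+N^{-1}),\qquad\partial^k\alpha_1=O(b+N^{-1}),$$

and, for $k\ge1$, $\partial^k\bar m=1_{\{k=1\}}bm'+O(b^2)$.

(b) Uniformly on $I$, $\beta=b^2c_b+O(b^2/N+b^6)$, where $c_b=c+O(b^2)$ and $c_b\to c$ in $C^2(I)$.

**Proof.** By (3.1),

$$\partial^ks_\ell=(-1)^k\int\{v^\ell K(v)\}^{(k)}f(y+bv)\,dv+O(N^{-1}),$$

the integral being over $y+bv\in[0,1]$. This range contains $[0,1/(2b)]$ or its reflection, so $s_0s_2-s_1^2\ge c_0$. On $I$ the right-hand side is $1_{\{k=0\}}\mu_\ell(K)f(y)+O(b+N^{-1})$. This gives the assertions about $\alpha_0$ and $\alpha_1$.

The weights reproduce linear functions. Subtract from $m$ its tangent at $y$, and use $\sum_i|\partial^kw_i(y)|(x_i-y)^2=O(b^2)$. The assertions about $\beta$ and $\bar m$ follow.

For (b), write $\beta=b^2(\alpha_0R_0+\alpha_1R_1)$, where

$$R_\ell=N^{-1}\sum_iv_i^{\ell+2}K(v_i)\int_0^1(1-\theta)m''(y+\theta bv_i)\,d\theta.$$

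Extend $f$ and $m''$ to compactly supported $C^2$ functions on the line. Define $c_b$ by replacing the sums $s_\ell$ and $R_\ell$ with the corresponding integrals over the line. The error is $O(N^{-1}+b^4)$. The integrals may be differentiated twice in $y$ under the integral sign, which gives the $C^2$ convergence. By the symmetry of $K$, those with even $\ell$ are within $O(b^2)$ of their limits and those with $\ell=1$ are $O(b)$. Hence $c_b=c+O(b^2)$. ∎

It follows that $\gamma_i=O(\gamma)$ uniformly in $i$. Moreover, uniformly on $I_j$,

$$\begin{gathered}\gamma_i/\gamma=K(0)/f(x_i)+O(b+N^{-1}),\qquad D_{nj}(0)=O(b),\\D_{nj}'(u)=(b/h)m'(z_j+bu)+O(b),\qquad D_{nj}''=O(b),\qquad D_{nj}'''=O(b).\end{gathered}\tag{3.4}$$

**Lemma 2.** *(Approximation of the nonstochastic part.)* Let $d_i=\{\bar m(x_i)-\bar m(x)\}/h$. Then

$$\beta(x)-\mathcal L_I\big(d,(\beta(x_i))\big)=B_n+o(h^4)+O(b^2/N),$$

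with $B_n$ as in Theorem 1.

**Proof.** Put $m_b=m+b^2c_b$, which is monotone on each $I_j$ for large $n$. Replace $\bar m$ by $m_b$, $\beta$ by $b^2c_b$, and sums by integrals. Since $|d_i|\ge c_0|u_i|-C_0$, Lemma 1 and (3.1) show that the total error is $O(b^2/N+b^6)$.

Now substitute $m_b(y)=t_b+hv$, where $t_b=m_b(x)=m(x)+O(b^2)$. Apart from a common factor $h/b$, the sums defining $\mathcal L_I$ become

$$\int A_\ell(v)g_b(t_b+hv)\,dv\quad\text{and}\quad b^2\int A_\ell(v)g_b^*(t_b+hv)\,dv.$$

Here $g_b(t)$ and $g_b^*(t)$ are the sums of $f/|m_b'|$ and of $c_bf/|m_b'|$ over the solutions of $m_b(y)=t$ in $I$. Both are bounded. Near $m(x)$ they are within $O(b^2)$ of the $C^2$ functions $g$ and $g^*$ defined in the same way from $m$ and $c$.

The integrals with $\ell=1$ are therefore $O(h)$, and those with even $\ell$ are within $O(h^2)$ of their limits. The intercept is $b^2(g^*/g)(m(x))+O(h^4)$. Since $(g^*/g)(m(x))=\sum_j\pi_jc(z_j)$, the general assertion follows.

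If $q=0$, then $g_b^*=g_b\varphi_b$, where $\varphi_b=c_b\circ m_b^{-1}$ converges in $C^2$ near $m(x)$ to $\varphi=c\circ m^{-1}$. Expand $\varphi_b$ to second order at $t_b$. The linear part is reproduced exactly, and $\varphi_b(t_b)=c_b(x)$. By dominated convergence, the intercept is

$$b^2\{c_b(x)+\tfrac12h^2\mu_2(L)\varphi''(m(x))+o(h^2)\}.$$

Finally $\varphi''(m(x))=(c''m'-c'm'')(x)/m'(x)^3$, which yields $C(x)$. ∎

Let $W_{nj}$ and $Q_{nj}$ be the right-continuous step functions that vanish at $0$ and have jumps $\epsilon_i/(f_j\sqrt N)$ and $\epsilon_i^2/N$, respectively, at $u_i=(x_i-z_j)/b$, $1\le i\le n$.

**Lemma 3.** *(Pathwise control of the errors.)* Every subsequence has a further subsequence along which the errors can be redefined, with the same law for each $n$, so that the following hold almost surely for all $j$. The constant $C_0$ may depend on the path but not on $n$.

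(a) Locally uniformly, $W_{nj}\to W_j$ and $Q_{nj}(u)\to\sigma^2f_ju$. For all $u$, $|W_{nj}(u)|\le C_0\langle u\rangle^{3/4}$ and $|Q_{nj}(u)|\le C_0\langle u\rangle^2$.

(b) Locally uniformly, $G_{nj}\to G_j$ and $G_{nj}'\to G_j'$. Also $|G_{nj}(u)|\le C_0\langle u\rangle^{3/4}$ for $z_j+bu\in[0,1]$, and $G_{nj}'$ obeys the same bound for $z_j+bu\in I_j$.

**Proof.** The convergences in (a) hold jointly in law by Donsker's theorem and the weak law of large numbers. The limits are independent because, on bounded sets of $u$, different $j$ eventually involve disjoint sets of errors.

At most $C_0N2^k$ indices have $|u_i|\le2^k$. Kolmogorov's and Markov's inequalities therefore give

$$P\Big(\sup_{|u|\le2^k}|W_{nj}|>\lambda2^{3k/4}\Big)\le C_0\lambda^{-2}2^{-k/2},\qquad P\Big(\sup_{|u|\le2^k}|Q_{nj}|>\lambda4^k\Big)\le C_0\lambda^{-1}2^{-k}.$$

Summing over $k$ shows that the best constants in (a) form a tight sequence. Apply Skorokhod's representation to the processes together with these constants, and recover the errors from the jumps of $W_{n0}$. This proves (a).

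For (b), write

$$G_{nj}(u)=f_j\int\{\alpha_0+\alpha_1(v-u)\}K(v-u)\,dW_{nj}(v),$$

with $\alpha_0$ and $\alpha_1$ evaluated at $z_j+bu$. Integrate by parts, and use (a), Lemma 1(a) and dominated convergence. ∎

**Lemma 4.** *(Tail of $\Lambda(\tau)$.)* Let $q=0$ and $0<\tau<\infty$, and let $K,L$ vanish outside $[-1,1]$. Then $\lambda^{-2}\log P\{\Lambda(\tau)>\lambda\}\to0$ as $\lambda\to\infty$.

**Proof.** Let $s$ be the sign of $a$. Put $\phi_0(u)=su$ for $|u|\le2$ and $\phi_0(u)=4s/u$ otherwise. Then $\Phi=K*\phi_0$ equals $su$ on $[-1,1]$ and has the sign of $au$ for every $u\ne0$. Fix $\theta>0$, and set

$$\phi=M\phi_0+\theta M1\{|u|\le2/(\tau M)\}.$$

Use a star for quantities computed from $W^*(u)=W(u)+\int_0^u\phi$.

Fix a path of $W$ and let $M\to\infty$. We have $G^*=G+M\Phi+R_M$, where $R_M$ and $R_M'$ are bounded uniformly in $M$. Consider three ranges of $u$.

- Beyond some $u_0$ not depending on $M$, the drift $au$ makes $|U^*|>1$.
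- On $1\le|u|\le u_0$, the term $M\Phi$ does so for large $M$.
- On $[-1,1]$, we have $U^*(0)=0$ and $(U^*)'=s\tau M+O(1)$.

Thus $A_\ell(U^*)$ is supported in $|u|\le2/(\tau M)$, where $\phi-G^*=\theta M+O(1)$. Its total variation is bounded and $W$ is continuous at zero, so $\int A_\ell(U^*)dW\to0$. Also $\int A_\ell'(U^*)du=O(1/M)$. It follows that

$$MS_\ell^*\to f(x)\mu_\ell(L)/\tau,\qquad T_\ell^*\to\theta f(x)\mu_\ell(L)/\tau.$$

Since $G^*(0)=O(1)$, we conclude that $\Lambda^*(\tau)/M\to\theta$ almost surely.

The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$P\{\Lambda^*(\tau)>\lambda\}^2\le P\{\Lambda(\tau)>\lambda\}\exp\{f(x)\|\phi\|_2^2/\sigma^2\}.$$

Here $\|\phi\|_2^2\le2M^2\|\phi_0\|_2^2+8\theta^2M/\tau$. With $\lambda=\theta M/2$, the left-hand side tends to one. Hence

$$\liminf_{\lambda\to\infty}\lambda^{-2}\log P\{\Lambda(\tau)>\lambda\}\ge-8f(x)\|\phi_0\|_2^2/(\sigma\theta)^2.$$

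Now let $\theta\to\infty$. ∎

Lemmas 5 to 7 are under the assumptions of Theorem 2(b). We may take $\delta\le1/16$. Since $\gamma=O(n^{-2\delta})$ and $\rho\ge c_0n^{-1/4}$,

$$\rho\to0,\qquad\gamma+\sqrt\rho=O(\rho^{8\delta}),\qquad b=O(\rho),\qquad N^{-1/2}=\gamma\rho.\tag{3.5}$$

Put

$$u_*=\lceil\rho^{-1}\log(1/\rho)\rceil,\qquad\mathcal J=\{u:2\le|u|\le u_*\}.$$

Then $bu_*\to0$, so $D_n(u)=au\{1+o(1)\}$ uniformly for $|u|\le u_*$.

Let $\mathcal F$ be generated by the $\epsilon_i$ with $|u_i|<1$. It determines $\hat t$ and $G_n(0)$. It is independent of $G_n(u)$ for $u\in\mathcal J$ and of $(\epsilon_i,e_i)$ for $u_i\in\mathcal J$. Estimates conditional on $\mathcal F$ will be uniform over bounded values of $G_n(0)$. This suffices because $G_n(0)$ is tight.

**Lemma 5.** *(Gaussian estimates.)*

(a) For $k\le3$, the supremum of $|G_n^{(k)}|$ over any unit interval with $x+bu\in I$ exceeds $\lambda$ with probability at most $C_0e^{-c_0\lambda^2}$.

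(b) Uniformly for $|u|\le u_*$, the covariance matrix of $(G_n,G_n',G_n'')(u)$ converges to that of $(G,G',G'')(0)$, which is nonsingular.

(c) Let $|u|,|v|\le u_*$ and $d=\min(|u-v|,1)>0$. Then $G_n(u)-G_n(v)$ has standard deviation at least $c_0d$. The densities of $(G_n(u),G_n(v))$ and $(G_n(u),G_n'(u),G_n(v))$ are at most $C_0/d$ and $C_0/d^2$, respectively.

(d) With probability tending to one, $|\hat U_i|>1$ for all $i$ with $|u_i|\ge u_*$.

**Proof.** By Lemma 1, each derivative of $G_n$ is centred normal with bounded variance. The supremum in (a) is at most the integral of $|G_n^{(k)}|+|G_n^{(k+1)}|$ over the interval, and Jensen's inequality gives (a).

By Lemma 1 and (3.1), the covariances of derivatives of $G_n$ approach those of $G$, uniformly for arguments in $[-u_*,u_*]$. The spectral density of $G$ is positive near zero, so any finite family of distinct variables $G^{(k)}(u)$ is nondegenerate. This proves (b).

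In (c), the variables at $u$ and $v$ are independent when $|u-v|>2$. Otherwise, replace $G_n(v)$ by the first divided difference, or by the second with $u$ repeated. These are averages of derivatives, so their covariances converge uniformly. The limiting covariance matrices extend continuously to $u=v$ and are nonsingular for $0\le|u-v|\le2$. Changing variables back proves (c).

For (d), normality gives $\max_i\gamma_i|e_i|\to_p0$ and $\max_i|\hat t_i-m(x_i)|\to_p0$. The latter disposes of the $x_i$ outside $I$. Inside $I$,

$$\rho|\hat U_i|\ge c_0\rho|u_i|-|G_n(u_i)|-|G_n(0)|-\rho\gamma_i|e_i|.$$

Apply (a), noting that $\sum_{k\ge u_*}\exp(-c_0\rho^2k^2)\to0$. ∎

**Lemma 6.** *(Reduction to an occupation integral.)* Let $A$ be one of $A_0,A_1,A_2$, and put $\mathcal T_n(A)=\rho^{-1/2}\int_{\mathcal J}A'(U_n)\,du$. Then

$$N^{-1}\sum_iA(\hat U_i)\to_p\frac{f(x)\mu_0(A)}{|a|},\qquad(\rho/N)^{1/2}\sum_iA(\hat U_i)\epsilon_i=-\sigma^2K(0)\mathcal T_n(A)+o_p(1).$$

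**Proof.** By Lemma 5(d) we may restrict the sums to $|u_i|<u_*$. Divide $[-u_*,u_*]$ into unit blocks, and each block into $\lceil1/\rho\rceil$ equal cells. For a cell $\Delta$ with midpoint $v_\Delta$, put

$$s_\Delta=N^{-1}\sum_{u_i\in\Delta}A(\hat U_i),\qquad X_\Delta=N^{-1/2}\sum_{u_i\in\Delta}A(\hat U_i)\epsilon_i,$$

$$Z_\Delta=X_\Delta+\frac{\sigma^2K(0)}{\rho}\int_\Delta A'(U_n)\,du.$$

*One cell.* A cell contains $O(N\rho)$ points, so $|s_\Delta|\le C_0\rho$. The variable

$$\Gamma_\Delta=1+\sup_\Delta|G_n'|+\max_{u_i\in\Delta}\gamma_i|e_i|$$

has bounded moments of every order. The variation of $U_n$ on $\Delta$ is at most $C_0\Gamma_\Delta$. By (3.2) and Taylor's theorem,

$$X_\Delta=N^{-1/2}\sum A(U_n(u_i))\epsilon_i-\frac1{N\rho}\sum A'(U_n(u_i))\frac{\gamma_i}{\gamma}e_i\epsilon_i+O\Big(\frac{\gamma^2}{\sqrt N}\sum e_i^2|\epsilon_i|\Big).$$

We bound the terms in $L^p$, for any fixed $p$. The first is $O(\sqrt\rho)$, by summation by parts and Doob's inequality. The last is $O(\gamma^2\rho\sqrt N)=O(\gamma)$. In the middle term we make four successive replacements.

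- Replace $\gamma_i/\gamma$ by $K(0)/f(x_i)$. By (3.4), the cost is $O(b+N^{-1})$.
- Replace $e_i\epsilon_i$ by $\epsilon_i^2$. The cost is $O(b^2+N^{-1/2})$.
- Replace $\epsilon_i^2$ by $\sigma^2$. By summation by parts and Doob's inequality, the cost is $O((N\rho)^{-1/2})$.
- Replace the sum by an integral. By (3.1), the cost is $O((N\rho)^{-1})$.

In view of (3.5), this proves

$$\|Z_\Delta\|_p=O(\rho^{8\delta}),\qquad\|X_\Delta\|_p=O(1).\tag{3.6}$$

The value of $G_n(0)$ played no part. So (3.6) also holds conditionally on $\mathcal F$ when $\Delta\subset\mathcal J$.

Call $\Delta$ active if $|U_n(v_\Delta)|\le C_0\Gamma_\Delta$. For $C_0$ large enough, $s_\Delta$, $X_\Delta$ and $Z_\Delta$ vanish on inactive cells. Write $\alpha\preceq\alpha'$ if $\alpha=O(\rho^{-\eta}\alpha')$ for every $\eta>0$. Note that $P(\Gamma_\Delta>\rho^{-\eta})$ is smaller than any power of $\rho$.

*Cells in $[-2,2]$.* By Lemma 5(c), $P(\Delta\text{ active})\preceq\min(1,\rho/|v_\Delta|)$. These bounds sum to $O(\log(1/\rho))$. Hölder's inequality, with $p$ arbitrarily large in (3.6), gives $\sum E|X_\Delta|\preceq1$ and $\sum E|s_\Delta|\preceq\rho$. These cells are therefore negligible in both assertions.

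*Cells in $\mathcal J$.* Condition on $\mathcal F$. For two cells in one block, Lemma 5(b,c) gives

$$P(\Delta,\Delta'\text{ active})\preceq\rho\min(1,\rho/|v_\Delta-v_{\Delta'}|).$$

The sum of these bounds over the pairs in a block is $O(\log(1/\rho))$. By Hölder's inequality, the block totals of $Z_\Delta$ and of $s_\Delta$ have second moments $\preceq\rho^{16\delta}$ and $\preceq\rho^2$, respectively. Blocks at distance two or more are independent, and there are $O(u_*)$ blocks. Hence

$$\mathrm{var}\Big(\sum Z_\Delta\Big)\preceq\rho^{16\delta-1},\qquad\mathrm{var}\Big(\sum s_\Delta\Big)\preceq\rho.$$

It remains to find the conditional means. For $u_i\in\mathcal J$, neither $\hat t_i$ nor $\hat t$ involves $\epsilon_i$, so $EX_\Delta=0$. The normal density of $\rho U_n(u)$ has a bounded derivative, so integration by parts gives $EA'(U_n(u))=O(\rho^2)$. Thus $E\sum Z_\Delta=O(\rho u_*)$, and $\sum Z_\Delta=o_p(\rho^{-1/2})$. This is the second assertion.

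Finally, $\rho\hat U_i$ is conditionally normal. Its mean is $\rho D_n(u_i)-G_n(0)+o(1)$, and its variance tends to that of $G(0)$. Let $p_0$ be the density of $G(0)$. Then

$$\rho^{-1}EA(\hat U_i)=\mu_0(A)\,p_0(G_n(0)-a\rho u_i)+o(1)$$

uniformly for bounded $\rho u_i$. The left-hand side is at most $C_0\exp(-c_0\rho^2u_i^2)$ in absolute value throughout $\mathcal J$. Summation over $i$ gives $E\sum s_\Delta\to f(x)\mu_0(A)/|a|$. ∎

We shall use the Kac–Rice formula in the following form (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4). Let $H$ be a Gaussian process with smooth paths on a compact interval $\mathcal B$. Suppose that $(H,H',H'')(u)$ has a nonsingular normal density $p_u$ for each $u$. Then, for bounded Borel $\phi$ with compact support,

$$E\sum_{u\in\mathcal B:\,H'(u)=0}\phi\big(H(u)/\rho,H''(u)\big)=\int_{\mathcal B}\iint\phi(y,\kappa)\,|\kappa|\,\rho\,p_u(\rho y,0,\kappa)\,dy\,d\kappa\,du.\tag{3.7}$$

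**Lemma 7.** *(Poisson limit of $\mathcal T_n$.)* Let $A$ be $A_0$ or $A_1$, and put $J(y,\kappa)=\int A'(y+\frac12\kappa v^2)\,dv$. Then $\int|J|\,d\nu<\infty$ and $\mathcal T_n(A)\to_d\sum_kJ(y_k,\kappa_k)$.

**Proof.** Condition on $\mathcal F$ and put $H=\rho U_n$ on $\mathcal J$. By (3.4) and Lemma 5(b), for bounded $y$,

$$p_u(\rho y,s,\kappa)\le C_0e^{-c_0(\rho^2u^2+s^2+\kappa^2)},\qquad\rho\int_{\mathcal J}p_u(\rho y,0,\kappa)\,du\to|a|^{-1}p(\kappa).\tag{3.8}$$

Let $\Theta=\sup_{\mathcal J}|H'''|$. Let $E_n$ be the event that $\Theta\le\rho^{-1/10}$ and that $|H|>\rho^{3/4}$ at the four endpoints of $\mathcal J$. By Lemma 5, $P(E_n)\to1$.

*Truncation.* Take a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For small $\eta>0$, take a continuous $\chi:\mathbb R\to[0,1]$ that equals one on $\eta\le|\kappa|\le1/\eta$ and vanishes outside $\eta/2\le|\kappa|\le2/\eta$. Define

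$$\mathcal T^{M}=\rho^{-1/2}\int_{\mathcal J}A'(H/\rho)\,\psi\Big(\frac{H'}{M\sqrt\rho}\Big)du,\qquad J^M(y,\kappa)=\int A'(y+\tfrac12\kappa v^2)\,\psi(\kappa v/M)\,dv.$$

Obtain $\mathcal T^{M,\eta}$ and $J^{M,\eta}$ by inserting the further factors $\chi(H'')$ and $\chi(\kappa)$.

Use the identity $A'(H/\rho)=(\rho/H')\{A(H/\rho)\}'$ and integrate by parts. On $E_n$ there are no boundary terms, so

$$|\mathcal T_n(A)-\mathcal T^M|\le C_0\sqrt\rho\int_{\mathcal J}|A(H/\rho)|\,\frac{|H''|}{H'^2}\,1\{|H'|\ge M\sqrt\rho\}\,du.$$

By (3.8), the right-hand side has mean at most $C_0/M$. Also by (3.8), $E|\mathcal T^M-\mathcal T^{M,\eta}|\le C_0M\eta$.

The same integration by parts gives $\int|J-J^M|\,dy\le C_0/M$, and directly $\int|J^M|\,dy\le C_0M/|\kappa|$. Consequently

$$\int|J|\,d\nu<\infty,\qquad\int|J-J^{M,\eta}|\,d\nu\le C_0(M^{-1}+M\eta).$$

Since we may let $\eta\to0$ and then $M\to\infty$, it suffices to prove $\mathcal T^{M,\eta}\to_d\sum_kJ^{M,\eta}(y_k,\kappa_k)$. From now on the constants may depend on $M$ and $\eta$.

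*Passage to critical points.* Give each zero $u$ of $H'$ in $\mathcal J$ the mark $(H(u)/\rho,H''(u))$. Call the zero *counted* if its mark lies in

$$\mathcal R=\{|y|\le y_0,\ \eta/4\le|\kappa|\le4/\eta\}.$$

For large $y_0=y_0(M,\eta)$, the continuous function $J^{M,\eta}$ vanishes outside $\mathcal R$. By (3.7) and (3.8), the number of counted zeros has bounded mean. In an interval of length $l$ its mean is $O(\rho l)$.

On $E_n$, $H''$ changes by at most $\rho^{1/10}$ over a distance $\rho^{1/5}$. Consider a point at which the integrand of $\mathcal T^{M,\eta}$ is nonzero. There $|H|\le\rho$, $|H'|\le2M\sqrt\rho$ and $\eta/2\le|H''|\le2/\eta$. So, for large $y_0$, the point lies within $C_0\sqrt\rho$ of a counted zero. A counted zero has no other zero within $\rho^{1/5}$. By the definition of $E_n$, neither the point nor the zero is within $O(\sqrt\rho)$ of an endpoint.

At a counted zero $u$ with mark $(y,\kappa)$, Taylor's theorem gives

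$$\big(H/\rho,\ H'/\sqrt\rho,\ H''\big)(u+\sqrt\rho\,v)=(y+\tfrac12\kappa v^2,\ \kappa v,\ \kappa)+o(1),$$

uniformly on $E_n$ for bounded $v$. Therefore $\mathcal T^{M,\eta}$ equals the sum of $J^{M,\eta}$ over the marks of the counted zeros, plus $o_p(1)$.

*Blocking.* Split $\mathcal J$ into $O(\rho^{1/10}u_*)$ intervals $\mathcal B_k$ of length at most $\rho^{-1/10}$, separated by gaps of length two. The restrictions of $H$ to these intervals are independent. The expected number of counted zeros in the gaps is $O(\rho^{11/10}u_*)\to0$. Let $\mathcal N_k$ be the number of counted zeros in $\mathcal B_k$. We claim that

$$\sum_kE\,\mathcal N_k1\{\mathcal N_k\ge2\}\to0.\tag{3.9}$$

By Rolle's theorem, counted zeros in one interval are at least $\eta/(4\Theta)$ apart. So $\sum_k\mathcal N_k\le C_0u_*(1+\Theta)$. By Lemma 5(a), the event $\Theta>\rho^{-1/10}$ then contributes $o(1)$ to (3.9).

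On the complementary event, place a grid of mesh $\sqrt\rho$ in each $\mathcal B_k$. Move each counted zero to its nearest grid point. A pair of counted zeros in $\mathcal B_k$ yields grid points $u,v$ with

$$|u-v|\ge c_0\rho^{1/10},\qquad|H(u)|+|H(v)|\le C_0\rho,\qquad|H'(u)|\le C_0\sqrt\rho.$$

Distinct pairs of zeros yield distinct pairs of grid points. By Lemma 5(c), a given pair $u,v$ has these properties with probability $O(\rho^{5/2-1/5})$. There are $O(u_*\rho^{-11/10})$ pairs in all. Their total contribution is $O(u_*\rho^{6/5})\to0$, which proves (3.9).

Let $V_k$ be the sum of $J^{M,\eta}$ over the marks in $\mathcal B_k$. For real $\omega$, put $\phi=\exp(i\omega J^{M,\eta})-1$. The difference between $e^{i\omega V_k}-1$ and the sum of $\phi$ over these marks is at most $4\mathcal N_k1\{\mathcal N_k\ge2\}$ in modulus. Also $\max_kE\mathcal N_k\to0$ and $\sum_kE\mathcal N_k=O(1)$. Hence (3.7)–(3.9) give

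$$\prod_kEe^{i\omega V_k}\to\exp\int\phi\,d\nu.$$

This is the characteristic function of $\sum_kJ^{M,\eta}(y_k,\kappa_k)$. The limit does not depend on $G_n(0)$, so the conditioning can be removed. ∎

We now return to the general assumptions (i)–(v).

**Proposition.** Let $1/\rho\to\tau<\infty$, and put

$$\Lambda_n=G_{n0}(0)+\mathcal L_I\big(\hat U,(\sqrt N\{\epsilon_i-\xi(x_i)\})\big).$$

In the representation of Lemma 3, almost surely, $\Lambda_n\to\Lambda(\tau)$ and

$$\hat m_{b,h}(x)-m(x)=\beta(x)-\mathcal L_I\big(d,(\beta(x_i))\big)+N^{-1/2}\Lambda_n+o(h^4+N^{-1/2}).$$

**Proof.** Fix a path. The $\epsilon_i/\sqrt N$ are, up to a constant factor, the jumps of $W_{nj}$. Hence $|\epsilon_i|\le C_0\sqrt N\langle u_i\rangle^{3/4}$, and $\epsilon_i=o(\sqrt N)$ uniformly for bounded $u_i$. Together with Lemma 3(b), this gives

$$\gamma_i|e_i|+|U_{nj}(u_i)-d_i|\le C_0\rho^{-1}\langle u_i\rangle^{3/4}.\tag{3.10}$$

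It also gives $\gamma_ie_i\to0$ uniformly for bounded $u_i$.

Since $N^{-1/2}=O(h)$, it follows that

$$\max_i|\hat t_i-m(x_i)|=O(b^2+N^{-1/2}b^{-3/4})\to0.$$

So $|\hat U_i|\ge c_0/h$ for $x_i\notin I$. As $N^{-1}\sum(1+\epsilon_i^2)=O(b^{-2})$, assumption (iv) shows that these indices contribute $O(h^5)$ to every sum in (3.3).

Now let $x_i\in I_j$. By (3.4) and (3.10), every number between $d_i$, $U_{nj}(u_i)$ and $\hat U_i$ has modulus at least $c_0|u_i|-C_0$. At such numbers, $A_\ell$ and $A_\ell'$ are $O(\langle u_i\rangle^{-k})$ for every $k$. Likewise $|U_{nj}(u)|\ge c_0|u|-C_0$ on the rescaled interval. With the polynomial bounds of Lemma 3, this justifies dominated convergence below.

We have $U_{nj}\to U_j$ and $U_{nj}'\to U_j'$ locally uniformly. For sums over $x_i\in I_j$, we therefore obtain

$$N^{-1}\sum A_\ell(\hat U_i)\to f_j\int A_\ell(U_j)\,du,\qquad N^{-1/2}\sum A_\ell(\hat U_i)\xi(x_i)\to f_j\int A_\ell(U_j)G_j\,du.$$

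Integration by parts, whose boundary terms tend to zero, gives

$$N^{-1/2}\sum A_\ell(U_{nj}(u_i))\epsilon_i=f_j\int A_\ell(U_{nj})\,dW_{nj}\to f_j\int A_\ell(U_j)\,dW_j.$$

By the mean value theorem, for some $\tilde U_i$ between $\hat U_i$ and $U_{nj}(u_i)$,

$$N^{-1/2}\sum\{A_\ell(\hat U_i)-A_\ell(U_{nj}(u_i))\}\epsilon_i=-\frac1{N\rho}\sum A_\ell'(\tilde U_i)\frac{\gamma_i}{\gamma}e_i\epsilon_i.$$

Here $e_i-\epsilon_i\to0$ uniformly. By (3.4) and the convergence of $Q_{nj}$, the right-hand side tends to $-\tau\sigma^2K(0)\int A_\ell'(U_j)du$. Adding over $j$ proves that $\Lambda_n\to\Lambda(\tau)$. It also proves that the denominator of $\mathcal L_I$ has a positive limit.

Next insert $Y_i-\hat t_i=\{\epsilon_i-\xi(x_i)-\beta(x_i)\}+h\gamma_ie_i$ in (3.3). The last term contributes $O(1/N)$, so

$$\hat m_{b,h}(x)-m(x)=\beta(x)-\mathcal L_I\big(\hat U,(\beta(x_i))\big)+N^{-1/2}\Lambda_n+O(h^5+N^{-1}).$$

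By (3.10), replacing $\hat U$ by $d$ changes each sum $N^{-1}\sum A_\ell(\hat U_i)$ by $O(1/\rho)$. It changes each sum $N^{-1}\sum A_\ell(\hat U_i)\beta(x_i)$ by $O(b^2/\rho)$. Both denominators are bounded away from zero. The intercept therefore changes by $O(b^2/\rho)=O(hN^{-1/2})$, which is negligible. ∎

**Proof of Theorem 1.** The Proposition and Lemma 2 give (2.3) along a further subsequence of every subsequence, and hence along the whole sequence.

If $\tau=0$, then $U_j(u)=a_ju$, $S_1=0$ and $S_0=\sum_jf_j/|a_j|$. Therefore

$$\Lambda(0)=\int K\,dW_0+\sum_j\pi_j\int(L^{[j]}-K*L^{[j]})\,dW_j,$$

which is centred normal with variance $V$. For $q=0$, the substitution $v=au$ gives

$$V=\sigma^2|a|\,\mu_0((L+\tilde K-\tilde K*L)^2)/f(x).$$

Since $N\sim rnh$, this is (2.2). ∎

**Proof of Theorem 2.** Part (a) is Lemma 4.

For (b), use (3.3) with $Y_i-\hat t_i=\epsilon_i+m(x_i)-\hat t_i$, and note that $\sqrt N\{\hat t-m(x)\}=O_p(1)$. By Lemma 5(d), only indices with $|u_i|<u_*$ and $|\hat U_i|\le1$ matter. Uniformly over them,

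$$\sqrt N|m(x_i)-\hat t_i|\le\sqrt N\{C_0bu_*+|\hat t-m(x)|+h\}=O_p(\log(1/\rho)).$$

Also $|A_\ell|\le L$. So Lemma 6 gives, for $\ell=0,1$,

$$(\rho/N)^{1/2}\sum_iA_\ell(\hat U_i)(Y_i-\hat t_i)=-\sigma^2K(0)\mathcal T_n(A_\ell)+o_p(1).$$

The right-hand side is tight by Lemma 7. By Lemma 6, $N^{-1}\sum A_\ell(\hat U_i)$ tends in probability to $f(x)\mu_\ell(L)/|a|$, which is zero for $\ell=1$. Hence

$$(N\rho)^{1/2}\{\hat m_{b,h}(x)-m(x)\}=-\frac{|a|\sigma^2K(0)}{f(x)}\mathcal T_n(L)+o_p(1).$$

Lemma 7 now gives (2.4), together with the absolute convergence of the series.

For $\kappa>0$ and $y<-1$, substitution and integration by parts give

$$\int L'(y+\tfrac12\kappa v^2)\,dv=(2\kappa)^{-1/2}\int_0^\infty L(y+s)s^{-3/2}\,ds>0.$$

This set of $(y,\kappa)$ has infinite $\nu$-measure, so the limit in (2.4) has an infinite Lévy measure. An infinitely divisible law with infinite Lévy measure has no atoms (Sato, 1999, Theorem 27.4). Since $\rho\to0$, the last assertion follows. ∎

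**Proof of the Corollary.** Sufficiency is part of Theorem 1. Suppose that $nh^3\not\to\infty$. Then, along a subsequence, $nh^3$ has a finite limit, and $h^4=o((nh)^{-1/2})$. Along this subsequence, (2.2) would make $(nh)^{1/2}\{\hat m_{b,h}(x)-m(x)\}$ asymptotically normal. If the limit of $nh^3$ is positive, this contradicts Theorem 1 and Theorem 2(a). If it is zero, it contradicts Theorem 2(b). ∎
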